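# The exact rate of steepest descent in $L_p$ spaces: proximal steps for $p\ne2$ and gradient steps for $p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study steepest descent, with a constant step, for a convex function that attains its minimum on an infinite-dimensional $L_p$ space, $1<p<\infty$, $p\neq2$. The worst-case error of the proximal method after $n$ steps has exact order $n^{-1/(1+2\kappa_p)}$, where
$$\kappa_p=\max_{t\ge0}\frac{\sinh^2((1-2/p)t)}{\cosh^2t}.$$
The same order is exact for the gradient method if $1<p<2$, the derivative is $L$-Lipschitz, and the step is at most $(p-1)/L$. For every $p\ne2$ and both methods, the distance from the iterates to the set of minimizers can tend to infinity. In $L_{4/3}$, for example, the sharp error is $n^{-4/5}$, and the iterates can escape like $n^{1/10}$. The upper bounds come from a general estimate for reflexive, smooth, strictly convex spaces. As applications, we find the sharp rate of the gradient flow in $L_p$, and show that a Halpern anchor restores the rate $1/n$ and gives strong convergence of the proximal method in smooth, uniformly convex spaces.

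**MSC:** 47H05; 47J25; 46B20; 90C25

**Keywords:** Steepest descent; Proximal point method; Duality map; $J$-fixed points; Sharp rates

## 1 Introduction

Throughout, $Q$ is a reflexive, smooth, and strictly convex real Banach space of dimension at least two, and $J:Q\to Q^*$ is its normalized duality map. Given a proper, convex, lower semicontinuous function $h$ on $Q$, we consider the problem
$$\text{find } z\in Q \text{ such that } 0\in\partial h(z). \tag{1.1}$$
Its solution set $Z=\operatorname{argmin}h$ is always assumed to be nonempty.

In 1967, Browder [2] treated the zeros of an accretive map $A$ as fixed points of $I-A$. For a monotone map $A:Q\to Q^*$, this difference is undefined. Zegeye [3] and Chidume and Idu [4] therefore studied $J-A$ and its $J$-fixed points. In 2021, Bello and Nnakwe [1] used that device in a Halpern-type algorithm and applied it to convex minimization. They worked in uniformly smooth, two-uniformly convex spaces, such as $L_p$ with $1<p\le2$.

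Browder's idea has a more literal counterpart: the self-map $I-\tau J^{-1}A$, whose fixed points are also the zeros of $A$. For problem (1.1), it gives the *gradient method*
$$x_{n+1}=T_\tau x_n:=x_n-\tau J^{-1}dh(x_n), \tag{1.2}$$
where $dh$ is the Fréchet derivative. Its implicit version is the *proximal method*
$$x_{n+1}=P_\tau x_n:=\operatorname*{argmin}_{x\in Q}\Big\{h(x)+\frac{\|x-x_n\|^2}{2\tau}\Big\}. \tag{1.3}$$
These are the two standard forms of steepest descent in the norm of $Q$. They differ from the dual update $J^{-1}(Jx-\tau Ax)$ used in [1]. In Hilbert spaces their behavior is classical.

**Theorem 1.1** (see [5–8]) *Let $Q$ be a Hilbert space. Generate $\{x_n\}$ by (1.3), or by (1.2) with $dh$ $L$-Lipschitz and $\tau L\le1$. Then $\|x_n-z\|$ is nonincreasing for each $z\in Z$, the sequence converges weakly to a point of $Z$, and $h(x_n)-\min h\le \operatorname{dist}(x_0,Z)^2/(2\tau n)$.*

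Bruck [9] proved weak convergence of the corresponding flow. In other norms, the usual $O(1/n)$ bound involves the radius of the initial sublevel set [7, 10], which may be infinite. Also, Ohta and Sturm [11] showed that the metric gradient flows of [12] need not be contractive for convex functions on normed spaces.

The closest earlier work that avoids the sublevel radius concerns greedy algorithms, which perform steepest descent in norms of $\ell_1$ type. In 1996, DeVore and Temlyakov [13] obtained the bound $n^{-1/3}$ for the squared error of matching pursuit. They balanced growth of the norm against decay of the error, and our upper bound refines that idea. Related estimates appear in [14, 15]. Klusowski and Siegel [16] determined the sharp exponent for matching pursuit, so a polynomial slowdown was already known in that nonsmooth geometry.

We determine what remains of Theorem 1.1 in $L_p$. Boundedness, weak convergence, and the rate $1/n$ all fail for every $p\neq2$, even when $dh$ is Lipschitz. We find the exact replacement rate for (1.3). We also find it for (1.2) in the $L_p$ spaces and the step range of [1].

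## 2 Preliminaries

The map $J$ is bijective, and $J^{-1}$ is monotone. The point $x^+=P_\tau x$ is the unique solution of
$$x^+=x-\tau J^{-1}\xi,\qquad \xi\in\partial h(x^+).$$
We write $s^{\langle r\rangle}=|s|^r\operatorname{sgn}s$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants.

**Definition 2.1** Put
$$\kappa(Q)=\sup\{-\langle x,Jy\rangle\langle y,Jx\rangle:\ \|x\|=\|y\|=1\}.$$

Then $0\le\kappa(Q)\le1$, and $\kappa(Q)=0$ for Hilbert spaces. By homogeneity,
$$\langle x,\xi\rangle\ge\eta>0\quad\Longrightarrow\quad-\langle J^{-1}\xi,Jx\rangle\le\kappa(Q)\frac{\|x\|^2\|\xi\|^2}{\eta}. \tag{2.1}$$

**Lemma 2.2** ([17, Section 3.5]) *If $h:Q\to\mathbb R$ is convex and $dh$ is $L$-Lipschitz, then*
$$\frac{\|dh(x)-dh(y)\|^2}{2L}\le h(x)-h(y)-\langle x-y,dh(y)\rangle\le\frac L2\|x-y\|^2 .$$

**Lemma 2.3** ([18, 19]) *If $Q$ is two-uniformly convex, there is $c>0$ such that*
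$$\phi(x,y):=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge c\|x-y\|^2 .$$
*In $L_p$, $1<p\le2$, one may take $c=p-1$.*

The next lemma is familiar in Hilbert spaces [8].

**Lemma 2.4** *Let $Q$ and $c$ be as in Lemma 2.3, let $dh$ be $L$-Lipschitz, and let $\tau\le c/L$. Then $T_\tau$ is the proximal map, with step $\tau$, of a proper, convex, lower semicontinuous function $f\ge h$. The functions $f$ and $h$ have the same minimum and minimizers, and*
$$f(T_\tau y)=h(y)-\tfrac\tau2\|dh(y)\|^2 .$$

*Proof* The identity $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$ gives
$$\phi(x,y)\le2\|x-y\|\|Jx-Jy\|-c\|x-y\|^2\le c^{-1}\|Jx-Jy\|^2 .$$
Put $\xi_y=dh(y)$ and $f=\sup_yf_y$, where
$$f_y(x)=h(y)+\langle x-y,\xi_y\rangle+\tfrac\tau2\|\xi_y\|^2.$$
Taking $y=x$ shows that $f\ge h$. By Lemma 2.2,
$$\begin{aligned}f_y(T_\tau v)&=h(y)+\langle v-y,\xi_y\rangle+\tfrac\tau2\phi(J^{-1}\xi_v,J^{-1}\xi_y)-\tfrac\tau2\|\xi_v\|^2\\&\le h(v)-\tfrac\tau2\|\xi_v\|^2=f_v(T_\tau v).\end{aligned}$$
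Hence $f(T_\tau v)=f_v(T_\tau v)$ and $\xi_v\in\partial f(T_\tau v)$. In particular, $f=h$ on $Z$. All the assertions follow. $\square$

**Lemma 2.5** *Let $1<p<\infty$, $p\ne2$. Every $L_p$ space of dimension at least two satisfies*
$$\kappa(L_p)=\kappa_p:=\max_{t\ge0}\frac{\sinh^2((1-2/p)t)}{\cosh^2t}>0.$$
*Moreover, there are $a>0$ and $b,w\in\,]0,1[$ such that*
$$wa-(1-w)b=\kappa_p, \tag{2.2}$$
$$\rho:=wa^p+(1-w)b^p=(1-w)b^{p-1}-wa^{p-1}, \tag{2.3}$$
$$1+p\kappa_p-(p-1)a=(p-1)(1-b)>0. \tag{2.4}$$

*Proof* The function $F(m)=|m|^p+m^{\langle p-1\rangle}$ is negative exactly on $]-1,0[$. For $\gamma>0$, consider the positive continuous functions
$$\lambda_+(\gamma)=\min_{a>\gamma}\frac{F(a)}{a-\gamma},\qquad \lambda_-(\gamma)=\max_{0<b<1}\frac{b^{p-1}(1-b)}{b+\gamma}.$$
As $\gamma\to\infty$, we have $\lambda_+\to\infty$ and $\lambda_-\to0$. Now let $\gamma\to0$. If $p>2$, the choice $a=2\gamma$ gives $\lambda_+\to0$, while $\lambda_-$ is bounded away from zero. If $p<2$, the choice $b=\gamma$ gives $\lambda_-\to\infty$, while $\lambda_+$ is bounded.

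Thus $\lambda_+(\gamma)=\lambda_-(\gamma)=:\lambda$ for some $\gamma>0$. For this $\gamma$,
$$F(m)\ge\lambda(m-\gamma)\quad\text{for all }m\in\mathbb R, \tag{2.5}$$
with equality at some $a>\gamma$ and some $-b\in\,]-1,0[$. Choose $w$ so that $wa-(1-w)b=\gamma$. Then $wF(a)+(1-w)F(-b)=0$, which is (2.3).

At both contact points, $F(m)=(m-\gamma)F'(m)$. Therefore $a$ and $-b$ are the roots of
$$(p-1)m^2+(p-2-p\gamma)m-(p-1)\gamma=0.$$
The formula for their sum gives (2.4) with $\gamma$ in place of $\kappa_p$.

It remains to identify $\gamma$. Homogenizing (2.5), we obtain, for real $x,y$,
$$|y|^p+xy^{\langle p-1\rangle}\ge\lambda\big(yx^{\langle p-1\rangle}-\gamma|x|^p\big).$$
Let $x,y$ be unit vectors of $L_p$. After changing the sign of $y$ if necessary, $t:=-\langle x,Jy\rangle\ge0$. Integrating the last inequality for the pair $x,ty$ yields $t\langle y,Jx\rangle\le\gamma$. So $\kappa(L_p)\le\gamma$.

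On a two-point probability space, take $x=1$ and $y=m/\|m\|$. The expression in Definition 2.1 becomes
$$-\mathbb Em\cdot\mathbb Em^{\langle p-1\rangle}\big/\,\mathbb E|m|^p.$$
It equals $\gamma$ when $m$ takes the values $a,-b$ with probabilities $w,1-w$. Since $L_p$ contains $\ell_p^2$, we get $\kappa(L_p)=\gamma$.

More generally, if $m$ takes the values $s>0$ and $-1$ with odds $\omega:1$, the expression is
$$\frac{s+s^{p-1}-v}{1+s^p+v},\qquad v=\omega^{-1}+\omega s^p.$$
Its maximum over $\omega$ occurs at $v=2s^{p/2}$. With $s=e^{4t/p}$, that maximum is $\sinh^2((1-2/p)t)/\cosh^2t$. Hence $\gamma=\kappa_p$. $\square$

## 3 Main results

**Theorem 3.1** *Let $\tau>0$, let $x_0\in\operatorname{dom}h$, and put*
$$R^2=\max\{\operatorname{dist}(x_0,Z)^2,\ \tau(h(x_0)-\min h)\}.$$
*Consider one of the following cases.*

- *(a) The sequence is generated by (1.3), and $\gamma=\kappa(Q)$.*
- *(b) It is generated by (1.2), $dh$ is $L$-Lipschitz, $\tau L\le1$, and $\gamma=\kappa(Q)/(1-\tau L/2)$.*
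- *(c) It is generated by (1.2) under the assumptions of Lemma 2.4, and $\gamma=\kappa(Q)$.*

*Then, with an absolute constant $C$,*
$$h(x_n)-\min h\le\frac{CR^2}{\tau}\,n^{-1/(1+2\gamma)}\quad(n\ge1),\qquad\text{and}\qquad\|x_n\|=O\big(n^{\gamma/(1+2\gamma)}\big).$$

*Proof* We first treat (a) and (b). We may assume $R>0$. Let $z\in Z$ be nearest to $x_0$. Replacing $h$ by $\tau R^{-2}(h(z+R\,\cdot)-\min h)$ reduces the problem to $z=0$, $\min h=0$, and $\tau=R=1$. The product $\tau L$ is unchanged.

Write $x_{n+1}=x_n-J^{-1}\xi_n$, and set
$$\delta_n=h(x_n),\qquad g_n=\|\xi_n\|,\qquad r_n=1-\delta_{n+1}/\delta_n .$$
If some $\delta_n$ vanishes, the sequence is constant from then on. We therefore consider only indices with $\delta_n>0$.

Let $\omega=1$ in (a), and $\omega=(1-\tau L/2)^{-1}\le2$ in (b). We claim that
$$g_n^2\le\omega r_n\delta_n,\qquad\langle x_{n+1},\xi_n\rangle\ge(1-2r_n)\delta_n. \tag{3.1}$$
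In (a), both inequalities follow from $\xi_n\in\partial h(x_{n+1})$. In (b), the first follows from Lemma 2.2. The second then follows from $\langle x_{n+1},\xi_n\rangle\ge\delta_n-g_n^2$.

*Step 1. We show that $\|x_n\|\le C\delta_n^{-\gamma}$.*

Put $M_n=\max\{1,\|x_0\|,\dots,\|x_n\|\}$, so that $M_0=1$. If $r_n\le1/8$, then (2.1) and (3.1) give
$$\|x_n\|\|x_{n+1}\|\ge\langle x_n,Jx_{n+1}\rangle\ge\|x_{n+1}\|^2\Big(1-\frac{\gamma r_n}{1-2r_n}\Big).$$
Since $\gamma\le2$, it follows that $\log(M_{n+1}/M_n)\le\gamma r_n+Cr_n^2$. For every value of $r_n$, we also have $\log(M_{n+1}/M_n)\le g_n\le\sqrt{2\delta_n}$.

When $r_n\le1/8$, take the geometric mean of the two resulting bounds for $\log(M_{n+1}/M_n)-\gamma r_n$. Otherwise, use the second bound and $\delta_n\le1$. In both cases,
$$\log(M_{n+1}/M_n)\le\gamma r_n+Cr_n\delta_n^{1/4}.$$
Now $r_n\le\log(\delta_n/\delta_{n+1})$ and $r_n\delta_n^{1/4}\le4(\delta_n^{1/4}-\delta_{n+1}^{1/4})$. Summation proves the claim.

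*Step 2. We derive the rates.*

If $r_n\le1/8$, then (3.1) and Step 1 give
$$\tfrac34\delta_n\le g_n\|x_{n+1}\|\le C(r_n\delta_n)^{1/2}\delta_n^{-\gamma}.$$
Thus $r_n\ge C^{-1}\delta_n^{1+2\gamma}$, and this also holds when $r_n>1/8$. Consequently,
$$\delta_{n+1}^{-1-2\gamma}\ge(1+r_n)\delta_n^{-1-2\gamma}\ge\delta_n^{-1-2\gamma}+C^{-1},$$
which proves the error bound.

By (3.1) and the Cauchy–Schwarz inequality,
$$\sum_{m\le n<2m}g_n\le(2m\delta_m)^{1/2}\le Cm^{\gamma/(1+2\gamma)}.$$
For $\gamma>0$, summing over dyadic blocks bounds $\|x_n\|$ as asserted. For $\gamma=0$, use Step 1.

*Step 3. We prove (c).*

Let $f$ be given by Lemma 2.4. That lemma yields $f(x_1)\le h(x_0)$ and $\|x_1-x_0\|\le\sqrt2R$. Apply (a) to $f$, starting at $x_1$, and use $h\le f$. For $n=1$, the bound follows from $h(x_1)\le h(x_0)$. $\square$

**Theorem 3.2** *Let $Q$ be an infinite-dimensional $L_p$ space, $1<p<\infty$, $p\ne2$. Fix $\tau,L>0$ and one of the methods (1.2), (1.3). There are a point $x_0$ and a convex function $h:Q\to[0,\infty[$, with $h(0)=0$ and $dh$ $L$-Lipschitz, such that*
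$$h(x_n)\asymp n^{-1/(1+2\kappa_p)},\qquad\operatorname{dist}(x_n,Z)\asymp\|x_n\|\asymp n^{\kappa_p/(1+2\kappa_p)} .$$

*Proof* Write $\kappa=\kappa_p$, and take $a,b,w,\rho$ from Lemma 2.5. We first build a broken line that attains equality in (2.1) at the start of every edge. We then construct a smooth function whose iterates follow it. The proof has five steps.

*Step 1. We construct the broken line in a copy of $\ell_p$.*

Let $\Delta_k=\Delta k^{-2/3}$ for $k\ge1$, where $\Delta\in\,]0,1/2[$ will be fixed below. Put
$$\Lambda(s)=w(1+as)^p+(1-w)(1-bs)^p.$$
By (2.2) and convexity, $\Lambda(s)=1+p\kappa s+O(s^2)$ and $\Lambda(s)\ge1$ for $0\le s\le1$. Define
$$A_k=\prod_{i<k}(1+a\Delta_i),\qquad N_k=\prod_{i<k}\Lambda(\Delta_i),\qquad d_k=\prod_{i<k}(1-\Delta_i).$$

The numbers $wN_k/A_k^p$ start at $w$. Their successive ratios are
$$w+(1-w)\Big(\frac{1-b\Delta_k}{1+a\Delta_k}\Big)^p.$$
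Since $\sum\Delta_k=\infty$, these numbers decrease strictly to zero. Hence there is a probability measure $\mu$ on $\{1,2,\dots\}$, charging every point, with
$$\mu(I_k)=wN_k/A_k^p,\qquad I_k=\{j:j>k\}.$$
We work in $L_p(\mu)$, which is isometric to $\ell_p$.

Let $m_k$ equal $a$ on $I_k$ and $-b$ elsewhere. Set
$$y_1=1,\qquad y_{k+1}=(1+\Delta_km_k)y_k,\qquad\eta_k=-\frac{d_k}{\rho N_k}(m_ky_k)^{\langle p-1\rangle}.$$
The function $y_k$ is positive and equals $A_k$ on $I_k$. Thus $\int_{I_k}y_k^p\,d\mu=wN_k$, and induction gives $\|y_k\|^p=N_k$. By (2.3),
$$\langle y_k,\eta_k\rangle=d_k,\qquad\langle y_{k+1},\eta_k\rangle=d_{k+1}. \tag{3.2}$$
Moreover, $\eta_k$ is a positive multiple of $J(y_k-y_{k+1})$, and $\|\eta_k\|=d_k(\rho N_k)^{-1/p}$ decreases.

We claim that
$$\langle y_k,\eta_j\rangle\le d_k\quad\text{for all }j,k. \tag{3.3}$$
First let $j>k$. For $k\le i<j$,
$$\langle y_i-y_{i+1},\eta_j\rangle\le\|y_i-y_{i+1}\|\|\eta_i\|=d_i-d_{i+1}.$$
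Summing and using (3.2) proves (3.3) in this case.

For the other case, note that $\eta_k=-q_k$ on $I_k$, where $q_k=d_k(aA_k)^{p-1}/(\rho N_k)$. By (2.4),
$$\frac{q_{k+1}}{q_k}=\frac{(1-\Delta_k)(1+a\Delta_k)^{p-1}}{\Lambda(\Delta_k)}=1-(p-1)(1-b)\Delta_k+O(\Delta_k^2).$$
Fix $\Delta$ so small that $\{q_k\}$ decreases. We have
$$y_{k+1}=(1-b\Delta_k)y_k+(a+b)\Delta_kA_k\mathbf 1_{I_k}.$$
For $j\le k$, pairing this identity with $\eta_k-\eta_j$ gives
$$d_{k+1}-\langle y_{k+1},\eta_j\rangle=(1-b\Delta_k)\big(d_k-\langle y_k,\eta_j\rangle\big)+(a+b)\Delta_kA_k\mu(I_k)(q_j-q_k).$$
Induction from $k=j$ completes the proof of (3.3).

*Step 2. We make the inequalities strict.*

Let $\theta_k=1+1/k$. Let $\Psi$ be the continuous convex function on $[0,1]$ with $\Psi(0)=0$ and slope $\theta_k$ on $[d_{k+1},d_k]$. Denote the affine extension of that piece by $\Psi_k$. Put
$$\ell_k(x)=\Psi_k(\langle x,\eta_k\rangle),\quad\zeta_k=\theta_k\eta_k,\quad G_k=\|\zeta_k\|,\quad H_k=\Psi(d_k)\in[d_k,2d_k].$$
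Then $\ell_k(y_k)=H_k$, $\ell_k(y_{k+1})=H_{k+1}$, and
$$y_{k+1}=y_k-t_kJ^{-1}\zeta_k,\qquad t_k=(H_k-H_{k+1})/G_k^2 .$$

By (3.3), $\ell_j(y_k)\le\Psi_j(d_k)$. Comparing slopes gives
$$\Psi(d_k)-\Psi_j(d_k)\ge\begin{cases}(\theta_j-\theta_{j+1})(d_{j+1}-d_{j+2}),&j\le k-2,\\(\theta_k-\theta_{k+1})(d_k-d_{k+1}),&j\ge k+1,\end{cases}$$
and $\Psi_k(0)\le-(\theta_k-\theta_{k+1})d_{k+1}$. So there is $c_1>0$ such that
$$H_k-\ell_j(y_k)\ge c_1i^{-3}d_i\quad\text{if }j\notin\{k-1,k\},\ i=\min(j,k), \tag{3.4}$$
$$\ell_k(0)\le-c_1k^{-3}d_k. \tag{3.5}$$

Let $S_k=\sum_{i<k}\Delta_i$, which has order $k^{1/3}$. Since $\sum\Delta_k^2<\infty$, we have, for $k\ge2$,
$$d_k\asymp e^{-S_k},\quad\|y_k\|\asymp e^{\kappa S_k},\quad G_k\asymp e^{-(1+\kappa)S_k},\quad\sum_{i<k}t_i\asymp e^{(1+2\kappa)S_k}. \tag{3.6}$$
The last relation uses $t_k\asymp\Delta_ke^{(1+2\kappa)S_k}\to\infty$. In particular, $G_k/d_k$ tends to zero faster than any power of $1/k$.

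Finally,
$$H_{k+2}-\ell_k(y_{k+2})=t_{k+1}\langle J^{-1}\zeta_{k+1},\zeta_k-\zeta_{k+1}\rangle,\qquad t_{k+1}\le 2d_k/G_{k+1}^2.$$
By (3.4) and the monotonicity of $J^{-1}$, there is $c_2>0$ such that
$$\langle J^{-1}\zeta,\zeta_k-\zeta_{k+1}\rangle\ge c_2k^{-3}G_k^2\quad\text{for all }\zeta\in[\zeta_k,\zeta_{k+1}]. \tag{3.7}$$

*Step 3. We follow the method around one corner.*

From now on, constants may depend on $p$ and $\tau$. We use only indices $k\ge K$, where $K$ is large. Put $\varepsilon_k=k^2G_k^2$. This sequence is eventually decreasing, because $G_{k+1}\le(1-\Delta_k)G_k$.

Let $\sigma_k=\ell_k-\ell_{k+1}$, and let $\chi_k(s)$ be the projection of $(s+\varepsilon_{k+1})/(\varepsilon_k+\varepsilon_{k+1})$ onto $[0,1]$. The map
$$B_k(x)=\zeta_{k+1}+\chi_k(\sigma_k(x))(\zeta_k-\zeta_{k+1})$$
is the derivative of a convex Lipschitz function. Apply the chosen method to that function, starting at $v^k_0=\bar y_k:=(y_k+y_{k+1})/2$. Thus
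$$v^k_{i+1}=v^k_i-\tau J^{-1}B_k(v^k_{i'}),$$
where $i'=i$ for (1.2) and $i'=i+1$ for (1.3).

By (3.7), each step lowers $\sigma_k$ by at least $\tau c_2k^{-3}G_k^2$. The steps therefore use first $\zeta_k$, then proper convex combinations, and finally $\zeta_{k+1}$. Proper combinations require $|\sigma_k|<\varepsilon_k$, so there are $O(k^5)$ of them.

If all earlier steps have used $\zeta_k$, then step $i$ does so exactly when
$$(t_k/2-i'\tau)\langle J^{-1}\zeta_k,\zeta_k-\zeta_{k+1}\rangle\ge\varepsilon_k.$$
For (1.3), this equivalence uses uniqueness of the proximal point. By (3.7), the first group contains $t_k/(2\tau)+O(k^5)$ steps.

Let $Y_k(t)$, $0\le t\le(t_k+t_{k+1})/2$, run from $\bar y_k$ through $y_{k+1}$ to $\bar y_{k+1}$, with velocities $-J^{-1}\zeta_k$ and $-J^{-1}\zeta_{k+1}$. Its velocity agrees with that of the linearly interpolated orbit outside a time interval of length $O(k^5)$. Both speeds are at most $G_k$. With
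$$\nu_k=\lfloor(t_k+t_{k+1})/(2\tau)\rfloor,\qquad e_k=v^k_{\nu_k}-\bar y_{k+1},$$
we obtain
$$\|v^k_i-Y_k(i\tau)\|\le C_1k^5G_k\quad(0\le i\le\nu_k),\qquad\|e_k\|\le C_1k^5G_k. \tag{3.8}$$

*Step 4. We join the pieces and define $h$.*

Take $K$ so large that $\nu_k\ge1$ for $k\ge K$ and
$$\sum_{k\ge K}C_1k^5G_k\le\tfrac12,\qquad\sum_{k\ge K}k^{-2}\le L.$$
Put $E_k=\sum_{K\le j<k}e_j$ and $n_k=\sum_{K\le j<k}\nu_j$. Define
$$x_{n_k+i}=v_i^k+E_k\qquad(0\le i\le\nu_k).$$
The definitions agree at common endpoints. Next, set
$$\beta_k=\langle E_k,\zeta_k\rangle+\sum_{j\ge k}\langle e_j,\zeta_{j+1}\rangle,\qquad\tilde\ell_k=\ell_k-\beta_k.$$
Then
$$|\beta_k|\le G_k/2,\qquad\tilde\ell_k(x)-\tilde\ell_{k+1}(x)=\sigma_k(x-E_k). \tag{3.9}$$

We smooth the maximum of these functions in the manner of Nesterov [20]:
$$h(x)=\max\Big\{\sum_{k\ge K}\big(\pi_k\tilde\ell_k(x)-\tfrac12\varepsilon_k\pi_k^2\big):\ \pi_k\ge0,\ \sum_{k\ge K}\pi_k\le1\Big\}.$$
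The feasible set is compact in the product topology. The series converges uniformly on it, since $|\tilde\ell_k(x)|\le d_k+G_k(1+\|x\|)$. By strict concavity, there is a unique maximizer $\pi(x)$. The function $h$ is convex and nonnegative, and $\xi(x):=\sum\pi_k(x)\zeta_k\in\partial h(x)$.

Adding the optimality inequalities at $x$ and $x'$ gives
$$\sum\varepsilon_k(\pi_k(x)-\pi_k(x'))^2\le\langle x-x',\xi(x)-\xi(x')\rangle .$$
Since $\sum G_k^2/\varepsilon_k\le L$, the Cauchy–Schwarz inequality yields
$$\|\xi(x)-\xi(x')\|^2\le L\langle x-x',\xi(x)-\xi(x')\rangle.$$
Hence $\xi$ is $L$-Lipschitz, and $dh=\xi$. For large $K$, (3.5), (3.6), and (3.9) give $\tilde\ell_k(0)<0$ for every $k\ge K$. Thus $h(0)=0$.

*Step 5. We show that $\{x_n\}$ is the orbit for $h$.*

Let $n_k\le n\le n_{k+1}$, and put $y=Y_k((n-n_k)\tau)$. By (3.8), $\|x_n-y\|\le1/2$. Hence
$$|\tilde\ell_j(x_n)-\ell_j(y)|\le G_j\quad\text{for all }j\ge K.$$

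Choose $l\in\{k,k+1\}$ with $y\in[y_l,y_{l+1}]$. The endpoint $y_{k+1}$ has weight at least $1/2$ in $y$, and $\ell_l\ge\ell_j$ at both endpoints. For $j\notin\{k,k+1\}$ and $i=\min(j,k)$, inequality (3.4) therefore gives
$$\tilde\ell_l(x_n)-\tilde\ell_j(x_n)\ge c_3i^{-3}d_i-2G_i>\varepsilon_i\ge\varepsilon_l.$$
Here $c_3>0$ is independent of $K$, and the strict inequality holds for large $K$ by (3.6). Likewise,
$$\tilde\ell_l(x_n)\ge d_{k+2}-G_k>\varepsilon_l.$$

The first inequality forces $\pi_j(x_n)=0$, since otherwise moving mass from $j$ to $l$ would increase the objective. The second forces $\sum\pi_j(x_n)=1$. Maximizing over the two remaining weights and using (3.9), we find
$$dh(x_n)=B_k(x_n-E_k).$$
So $\{x_n\}$ is exactly the orbit of the chosen method.

The same estimates give $h(x_n)\asymp d_k$, $\|dh(x_n)\|\le G_k$, and $\|x_n\|=O(e^{\kappa S_k})$. By convexity,
$$\|x_n\|\ge\operatorname{dist}(x_n,Z)\ge\frac{h(x_n)}{\|dh(x_n)\|}\ge C^{-1}e^{\kappa S_k}.$$
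By (3.6), $n\asymp e^{(1+2\kappa)S_k}$ for $n\ge1$. This proves the theorem in $\ell_p$.

Finally, every infinite-dimensional $L_p$ contains an isometric copy $X$ of $\ell_p$ that is the range of a norm-one projection $P$. For $x\in X$, smoothness gives $J_Qx=P^*J_Xx$. Hence $h\circ P$ has the same orbit, with the same function values and derivative norms. Its derivative is $L$-Lipschitz, and all the conclusions persist. $\square$

**Corollary 3.3** *Let $Q$ be an infinite-dimensional $L_p$ space, $1<p<\infty$, $p\ne2$, and fix $\tau,L>0$. For (1.3), the supremum of $\tau(h(x_n)-\min h)/R^2$ over all $h$ and $x_0\in\operatorname{dom}h\setminus Z$ has exact order $n^{-1/(1+2\kappa_p)}$. The same holds for (1.2), over functions with $L$-Lipschitz derivative, if $p<2$ and $\tau L\le p-1$. In both cases, the largest possible growth order of an orbit is $n^{\kappa_p/(1+2\kappa_p)}$.*

*Proof* Combine Lemmas 2.3 and 2.5 with Theorems 3.1 and 3.2. $\square$

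## 4 Applications to gradient flows and Halpern iteration

Let $h$ be convex and continuous. A *gradient curve* is a locally absolutely continuous map $u$ that satisfies
$$u'=-J^{-1}\xi,\qquad\xi\in\partial h(u),\quad\text{almost everywhere}.$$
Fix $z\in Z$, and write $\delta(t)=h(u(t))-\min h$ and $D(t)=\|u(t)-z\|$.

**Theorem 4.1** *Put $\kappa=\kappa(Q)$, and let $1<p<\infty$, $p\neq2$.*

*(a) Along a gradient curve, $D\delta^\kappa$ is nonincreasing while $\delta>0$. If $\delta(0)>0$, then*
$$\delta(t)\le\delta(0)\Big(1+\frac{(1+2\kappa)\delta(0)\,t}{D(0)^2}\Big)^{-1/(1+2\kappa)}.$$

*(b) Every infinite-dimensional $L_p$ space carries a convex Lipschitz function with a gradient curve satisfying $\delta(t)\asymp t^{-1/(1+2\kappa_p)}$ and $D(t)\asymp t^{\kappa_p/(1+2\kappa_p)}$ as $t\to\infty$.*

*(c) Suppose that $\ell_p$ is finitely representable in $Q$. For arbitrarily large $T$, there are a convex Lipschitz function on $Q$ and a gradient curve on $[0,T]$ such that $D(0),\delta(0)\le2$ and $\delta(T)\ge c_pT^{-1/(1+2\kappa_p)}$. Here $c_p>0$ depends only on $p$.*

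*Proof* (a) The chain rule gives $\delta'=-\|\xi\|^2$. Since $\langle u-z,\xi\rangle\ge\delta$, inequality (2.1) gives $D'\le\kappa D\|\xi\|^2/\delta$. Thus $D\delta^\kappa$ is nonincreasing. It remains to integrate
$$\delta'\le-\frac{\delta^2}{D^2}\le-\frac{\delta^{2+2\kappa}}{D(0)^2\delta(0)^{2\kappa}}.$$

(b) Use Steps 1 and 2 of Theorem 3.2, with $h=\max(0,\sup_k\ell_k)$ and $z=0$. On $[y_k,y_{k+1}]$ we have $h=\ell_k$. Traversing this edge in time $t_k$ therefore gives a gradient curve. The estimates follow from (3.6), and the passage to $L_p$ is as before.

(c) Fix $N$, and let $X=\operatorname{span}\{y_1,\dots,y_N\}$. Choose a linear map $U:X\to Q$ with $\|x\|\le\|Ux\|\le(1+\epsilon)\|x\|$. For $k<N$, let $\zeta'_k$ be the positive multiple of $JU(y_k-y_{k+1})$ with norm $G_k$. Define affine functions $\ell_k'$ with derivatives $\zeta_k'$ by
$$\ell_1'(Uy_1)=H_1,\qquad\ell_k'(Uy_k)=\ell_{k-1}'(Uy_k).$$
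Since $X$ is smooth, $U^*\zeta_k'\to\zeta_k|_X$ as $\epsilon\to0$. Hence $\ell'_k\circ U\to\ell_k|_X$.

For small $\epsilon$, the finitely many strict inequalities supplied by (3.4), (3.5), and $H_k>0$ persist. The broken line through $Uy_1,\dots,Uy_N$ is then a gradient curve of $\max(0,\ell_1',\dots,\ell_{N-1}')$, which is minimized at $0$. Its duration and final value tend to $\sum_{k<N}t_k$ and $H_N$. Apply (3.6). $\square$

*Remark 1* By Krivine's theorem [21], $\ell_p$ is finitely representable in every space containing an isomorphic copy of $\ell_p$. Thus no equivalent smooth, strictly convex norm on an infinite-dimensional $L_p$ space gives the flow a better worst-case exponent than the usual norm.

We next add the anchor of Halpern [22], which is also used in [1]. The $O(1/n)$ estimate below follows a known averaging argument; compare [23, 24]. The strong convergence proof uses no nonexpansiveness. By Theorem 3.2, the iterated map may have unbounded orbits.

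**Theorem 4.2** *Let $Q$ be smooth and uniformly convex. Let $T=P_\tau$, or let $T=T_\tau$ under the assumptions of Lemma 2.4. Define*
$$x_{n+1}=T\big(\alpha_nx_0+(1-\alpha_n)x_n\big),\qquad\alpha_n=\frac2{n+2}.$$
*Then $\{x_n\}$ converges strongly to the point $z\in Z$ nearest to $x_0$, and*
$$h(x_n)-\min h\le\frac{\|x_0-z\|^2}{\tau(n+1)}\qquad(n\ge1).$$

*Proof* By Lemma 2.4, it suffices to treat $P_\tau$. Translate so that $x_0=0$ and $\min h=0$. Put $r=\|z\|$, $W_n=n(n+1)/2$, and $b_n=(n+1)\alpha_n\in[1,2[$. Define $s_n$ by $x_{n+1}=(1-\alpha_n)x_n+\alpha_ns_n$. Then
$$W_nx_n=\sum_{k<n}(k+1)s_k,\qquad-\frac{\alpha_n}\tau Js_n\in\partial h(x_{n+1}). \tag{4.1}$$
Testing the subgradient inequality at $(1-\alpha_n)x_n+\alpha_nz$ gives
$$h(x_{n+1})\le(1-\alpha_n)h(x_n)+\frac{\alpha_n^2}\tau\big(r\|s_n\|-\|s_n\|^2\big),$$
where the first term is absent for $n=0$. Multiply by $W_{n+1}$ and sum:
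$$0\le\tau W_nh(x_n)\le\sum_{k<n}b_k\big(r\|s_k\|-\|s_k\|^2\big)\le\frac{nr^2}2. \tag{4.2}$$
This proves the rate.

By (4.2) and the Cauchy–Schwarz inequality, $\sum_{k<n}b_k\|s_k\|\le2nr$. So $\{x_n\}$ is bounded by (4.1). Its weak cluster points lie in $Z$, and hence $\liminf\|x_n\|\ge r$. It follows that
$$V_n:=\sum_{k<n}(k+1)(\|s_k\|-r)\ge W_n(\|x_n\|-r)\ge-o(n^2).$$
Summation by parts gives
$$\sum_{k<n}b_k(\|s_k\|-r)=\alpha_{n-1}V_n+\sum_{k=1}^{n-1}(\alpha_{k-1}-\alpha_k)V_k\ge-o(n).$$
Together with (4.2), this yields $\sum_{k<n}b_k(\|s_k\|-r)^2=o(n)$. Thus $V_n=o(n^2)$, and so $\|x_n\|\to r$.

Every weak cluster point is now a minimizer of norm at most $r$, and therefore equals $z$. Uniform convexity gives $x_n\to z$. $\square$

## 5 An explicit example

*Example 1* For $p=4$, inequality (2.5) follows from the identity
$$m^4+m^3-\tfrac18\big(m-\tfrac18\big)=\big(m^2+\tfrac12m-\tfrac18\big)^2.$$
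Thus $\kappa_4=1/8$, and the construction uses
$$a=\frac{\sqrt3-1}4,\qquad b=\frac{\sqrt3+1}4,\qquad w=\frac{2+\sqrt3}4.$$
The formula in Lemma 2.5 is unchanged when $p$ is replaced by its conjugate exponent. It gives the following values.

| $p$ | $\kappa_p$ | Error exponent $1/(1+2\kappa_p)$ | Escape exponent $\kappa_p/(1+2\kappa_p)$ |
|---|---|---|---|
| $2$ | $0$ | $1$ | $0$ |
| $3/2$ or $3$ | $(2\sqrt3-3)/9$ | $\approx0.907$ | $\approx0.047$ |
| $4/3$ or $4$ | $1/8$ | $4/5$ | $1/10$ |
| Limit as $p\to1$ or $\infty$ | $1$ | $1/3$ | $1/3$ |

*Remark 2* The results compare with earlier work as follows.

(a) The weak convergence theorems of Rockafellar [5] and Bruck [9] do not extend to steepest descent in infinite-dimensional $L_p$ spaces with $p\ne2$. The orbits in Theorem 3.2 have no weakly convergent subsequence.

(b) The sublevel radius in the $O(1/n)$ bounds of [7, 10] cannot be replaced by the initial distance to $Z$ in these spaces.

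(c) Since $\kappa(Q)\le1$, the exponent $1/3$, familiar from [13], holds for (1.3) in every space considered here. Since $\kappa_p\to1$ as $p\to1$ or $\infty$, no larger exponent holds in all of them.

## 6 Conclusion

In infinite-dimensional $L_p$ spaces with $p\neq2$, the constant $\kappa_p$ gives the exact worst-case decay and escape rates of the proximal method and of the gradient flow. It does the same for the gradient method when $1<p<2$ and $\tau L\le p-1$. For both discrete methods in these ranges, a Halpern anchor turns possibly unbounded orbits into strongly convergent ones and restores the rate $1/n$.

One case is not settled exactly. For the gradient method with $p>2$ and $\tau L\le1$, we have only shown that the optimal error exponent lies between
$$\Big(1+\frac{2\kappa_p}{1-\tau L/2}\Big)^{-1}\quad\text{and}\quad(1+2\kappa_p)^{-1}.$$
The two bounds meet as $\tau L\to0$.

## References

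1. Bello, A.U., Nnakwe, M.O.: An algorithm for approximating a common solution of some nonlinear problems in Banach spaces with an application. Adv. Differ. Equ. **2021**, 109 (2021)
2. Browder, F.E.: Nonlinear mappings of nonexpansive and accretive type in Banach spaces. Bull. Am. Math. Soc. **73**, 875–882 (1967)
3. Zegeye, H.: Strong convergence theorems for maximal monotone mappings in Banach spaces. J. Math. Anal. Appl. **343**, 663–671 (2008)
4. Chidume, C.E., Idu, K.O.: Approximation of zeros of bounded maximal monotone mappings, solutions of Hammerstein integral equations and convex minimization problems. Fixed Point Theory Appl. **2016**, 97 (2016)
5. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
6. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
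7. Beck, A.: First-Order Methods in Optimization. SIAM, Philadelphia (2017)
8. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
9. Bruck, R.E.: Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. J. Funct. Anal. **18**, 15–26 (1975)
10. Kelner, J.A., Lee, Y.T., Orecchia, L., Sidford, A.: An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. In: Proc. SODA, pp. 217–226 (2014)
11. Ohta, S., Sturm, K.-T.: Non-contraction of heat flow on Minkowski spaces. Arch. Ration. Mech. Anal. **204**, 917–944 (2012)
12. Ambrosio, L., Gigli, N., Savaré, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkhäuser, Basel (2008)
13. DeVore, R.A., Temlyakov, V.N.: Some remarks on greedy algorithms. Adv. Comput. Math. **5**, 173–187 (1996)
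14. Mukherjee, I., Rudin, C., Schapire, R.E.: The rate of convergence of AdaBoost. J. Mach. Learn. Res. **14**, 2315–2347 (2013)
15. Temlyakov, V.N.: Greedy expansions in convex optimization. Proc. Steklov Inst. Math. **284**, 244–262 (2014)
16. Klusowski, J.M., Siegel, J.W.: Sharp convergence rates for matching pursuit. arXiv:2307.07679
17. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, River Edge (2002)
18. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
19. Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463–482 (1994)
20. Nesterov, Yu.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
21. Krivine, J.-L.: Sous-espaces de dimension finie des espaces de Banach réticulés. Ann. Math. **104**, 1–29 (1976)
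22. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
23. Zhang, T.: Sequential greedy approximation for certain convex optimization problems. IEEE Trans. Inf. Theory **49**, 682–691 (2003)
24. Doikov, N., Nesterov, Yu.: Inexact tensor methods with dynamic accuracies. In: Proc. ICML, PMLR **119** (2020)
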